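# Hierarchical $\mathcal H_2$ Control of Network Systems by a Single Energy Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Chakrabortty found the optimal $\mathcal H_2$ controller among those that measure and actuate a linear network through two fixed projections. Their theorem assumes the usual regularity conditions, together with stabilizability and detectability of the projected plant. Its proof rests on Youla parameterization, quadratic invariance and the unconstrained $\mathcal H_2$ theorem. We give a short proof under the same hypotheses that uses none of these. Optimality among proper rational controllers of every order follows from the derivative of one scalar function. Existence and uniqueness of the stabilizing Riccati solutions are also proved, using only compactness and the integral formula for a Lyapunov equation. A two-node network illustrates the argument.

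**Index Terms:** Optimal Control, Network Systems, Riccati Equations, Completion of Squares.

## I. Introduction

An unconstrained optimal controller for a network generally connects every sensor to every actuator, which is impractical when the network is large. Xue and Chakrabortty [1] therefore group the subsystems into clusters, each of which reports one averaged measurement and receives one control signal. Their main result [1, Theorem 3.3] expresses the best controller of this kind through two algebraic Riccati equations (AREs).

The proof in [1] parameterizes the stabilizing controllers, moves the constraint to the Youla parameter by quadratic invariance [2], and then invokes the unconstrained $\mathcal H_2$ theorem [3], [4] for a projected plant. The first two steps can be avoided by absorbing the projections into the plant at the outset, but all of the work then remains inside the cited theorem. Its proof in [4] uses Hamiltonian invariant subspaces, controller parameterization and frequency-domain orthogonality. The recent optimality test in [5] also relies on Youla parameterization. The most direct argument known to us is that of Stoorvogel [6] and of Trentelman, Stoorvogel and Hautus [7, Ch. 11]. It takes the Riccati solutions from linear-quadratic theory, passes to an auxiliary plant, dualizes to obtain a second one, and solves a disturbance decoupling problem for the latter.

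In this paper we prove the theorem from first principles, working on the original closed loop. For every stabilizing hierarchical controller of finite cost, we write down a function $V(t)$ whose initial value does not depend on the controller. Its derivative shows that the squared $\mathcal H_2$ norm equals $V(0)$ plus the integral of a square, and this square vanishes for the controller of [1]. This one computation replaces the auxiliary plants and the decoupling problem. The Riccati solutions come from minimizing a trace, with no Hamiltonian matrix, Riccati differential equation or gradient formula.

The ingredients have earlier sources. The two completions of squares are those behind the transformations in [6], [7]. The compactness step follows Bu, Mesbahi and Mesbahi [8, Lemma 3.3]. Fatkhullin and Polyak [9, Sec. 3] derive the ARE from a minimizing gain, using the gradient and a positive definite state weight. We use a damped step of Kleinman's iteration [10] in place of the gradient. Our contribution is the assembly of these ideas into a short and complete proof.

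Section II states the problem, and Section III contains the whole proof. Section IV explains why "unique solution" in [1] must be read as "unique stabilizing solution", and treats cross terms under the usual rank conditions. Section V works out an example, and Section VI concludes.

**Notation.** $\|M\|$ is the Frobenius norm, and $v^*$ is the conjugate transpose of $v$. If $M$ is Hurwitz, then

$$\|H(sI-M)^{-1}N\|_{\mathcal H_2}^2=\int_0^\infty\|He^{Mt}N\|^2dt .$$

A nonzero feedthrough term makes the norm infinite. For Hurwitz $M$ we also have

$$M^TZ+ZM+W=0\iff Z=\int_0^\infty e^{M^Tt}We^{Mt}dt, \tag{1}$$

as is seen by integrating the derivatives of $e^{M^Tt}Ze^{Mt}$ and $e^{M^Tt}We^{Mt}$.

## II. Problem Formulation

The plant $G$ is

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w. \tag{2}$$

We keep the assumptions of [1].

- **A1.** The pair $(A,B_2)$ is stabilizable, and the pair $(C_2,A)$ is detectable.
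- **A2.** $D_{12}^TD_{12}$ and $D_{21}D_{21}^T$ are positive definite.
- **A3.** Every imaginary-axis eigenvalue of $A$ is observable from $C_1$ and controllable from $B_1$.
- **A4.** The cross terms $D_{12}^TC_1$ and $B_1D_{21}^T$ vanish.

For a proper real-rational controller $u=Ky$, let $f(G,K)$ be the closed-loop map from $w$ to $z$. We say that $K$ *stabilizes* $G$ if (2) and a minimal realization of $K$ give a Hurwitz closed-loop state matrix. It suffices that some realization of $K$ does so, since uncontrollable or unobservable controller states split off in a block-triangular form of that matrix.

**Definition 2.1.** Let $P_u\in\mathbb R^{r\times n_u}$ and $P_y\in\mathbb R^{r\times n_y}$ have full row rank. The set of *hierarchical controllers* is

$$\mathcal S=\{P_u^T\tilde KP_y:\ \tilde K\text{ is a proper real-rational } r\times r\text{ matrix}\}.$$

The clustering projections of [1] have orthonormal rows, so they are covered. The design problem is

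$$\text{minimize }\ \|f(G,K)\|_{\mathcal H_2}\quad\text{subject to }\ K\text{ stabilizes }G,\ \ K\in\mathcal S. \tag{3}$$

We abbreviate

$$B=B_2P_u^T,\qquad C=P_yC_2,\qquad D_1=D_{12}P_u^T,\qquad D_2=P_yD_{21}.$$

By A2, $R_1=D_1^TD_1$ and $R_2=D_2D_2^T$ are positive definite. By A4, $D_1^TC_1=0$ and $B_1D_2^T=0$. The two AREs, in symmetric unknowns $X$ and $Y$, are

$$A^TX+XA+C_1^TC_1=F_2^TR_1F_2,\qquad F_2=-R_1^{-1}B^TX, \tag{4}$$

$$AY+YA^T+B_1B_1^T=L_2R_2L_2^T,\qquad L_2=-YC^TR_2^{-1}. \tag{5}$$

A solution is *stabilizing* if $A+BF_2$, respectively $A+L_2C$, is Hurwitz.

## III. Optimality by an Energy Identity

We first solve the AREs, and then prove the theorem.

**Lemma 3.1.** *Assume A2–A4. If $(A,B)$ is stabilizable, then (4) has exactly one stabilizing solution, and it is positive semidefinite. The same holds for (5) if $(C,A)$ is detectable.*

*Proof.* The second claim is the first one for the data $(A^T,C^T,B_1^T,D_2^T)$, so we treat (4). For a gain $F$ and a symmetric $Z$, put $A_F=A+BF$, $\Gamma(Z)=-R_1^{-1}B^TZ$ and

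$$\Psi(Z,F)=A_F^TZ+ZA_F+(C_1+D_1F)^T(C_1+D_1F).$$

Equation (4) reads $\Psi(X,\Gamma(X))=0$. Completing the square in $F$ gives

$$\Psi(Z,F)=\Psi(Z,\Gamma(Z))+(F-\Gamma(Z))^TR_1(F-\Gamma(Z)). \tag{6}$$

When $A_F$ is Hurwitz, let $X_F$ solve $\Psi(X_F,F)=0$. By (1), $X_F\succeq0$, and for every symmetric $Z$,

$$X_F-Z=\int_0^\infty e^{A_F^Tt}\,\Psi(Z,F)\,e^{A_Ft}dt. \tag{7}$$

*Step 1: $\operatorname{tr}X_F$ attains its infimum over the gains with $A_F$ Hurwitz.* Such gains exist by stabilizability. Along a minimizing sequence, the matrices $X_F\succeq0$ are bounded. Taking the trace of $\Psi(X_F,F)=0$ gives

$$\|C_1+D_1F\|^2=-2\operatorname{tr}\big(X_F(A+BF)\big).$$

Since $D_1$ is injective, the left side grows quadratically in $\|F\|$. The right side grows at most linearly, so the gains are bounded too.

Let $(X,F)$ be a limit point of these pairs. Then $\Psi(X,F)=0$, and the eigenvalues of $A_F$ lie in the closed left half-plane. If $A_Fv=\lambda v$ with $v\ne0$, then

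$$0=v^*\Psi(X,F)v=2\operatorname{Re}(\lambda)\,v^*Xv+\|C_1v\|^2+\|D_1Fv\|^2. \tag{8}$$

For imaginary $\lambda$ this forces $C_1v=0$ and $Fv=0$, hence $Av=\lambda v$, contrary to A3. So $A_F$ is Hurwitz, $X=X_F$, and $F$ is a minimizer.

*Step 2: $X$ solves (4).* Let $E=F-\Gamma(X)$. Choose $\theta\in(0,1)$ so close to $1$ that $A_{F'}$ is Hurwitz for $F'=\Gamma(X)+\theta E$. By (6), $\Psi(X,F')=-(1-\theta^2)E^TR_1E$. Minimality and (7) then give

$$0\le\operatorname{tr}(X_{F'}-X)=-(1-\theta^2)\int_0^\infty\|D_1Ee^{A_{F'}t}\|^2dt.$$

Hence $E=0$, and $X\succeq0$ is a stabilizing solution.

*Step 3: uniqueness.* Let $X$ and $Z$ be stabilizing solutions. By (6), $\Psi(Z,\Gamma(X))\succeq0$. Since $X=X_{\Gamma(X)}$, (7) gives $X\succeq Z$. Exchanging the roles gives $X=Z$. ∎

We now prove [1, Theorem 3.3] and obtain the optimal value along the way.

**Theorem 3.2.** *Assume A1–A4. Let $(A,B_2P_u^T)$ be stabilizable and $(P_yC_2,A)$ be detectable. Then (4) and (5) have unique stabilizing solutions $X$ and $Y$, both positive semidefinite, and (3) is solved by $K_{opt}=P_u^T\tilde K_{opt}P_y$, where*

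$$\tilde K_{opt}=\left[\begin{array}{c|c}A+B_2P_u^TF_2+L_2P_yC_2&-L_2\\\hline F_2&0\end{array}\right]. \tag{9}$$

*The optimal value $J_*$ is given by*

$$J_*^2=\operatorname{tr}(B_1^TXB_1)+\operatorname{tr}(R_1F_2YF_2^T). \tag{10}$$

*Proof.* Lemma 3.1 supplies $X$ and $Y$. Define $J_*\ge0$ by (10).

*Step 1: the closed loop.* Let $K=P_u^T\tilde KP_y$ stabilize $G$ with finite cost, and let $(A_c,B_c,C_c,D_c)$ be a minimal realization of $\tilde K$. The closed-loop feedthrough $D_1D_cD_2$ must vanish. Thus $R_1D_cR_2=0$, and so $D_c=0$.

The realization $(A_c,B_cP_y,P_u^TC_c)$ of $K$ is minimal as well, because $B_cP_y$ has the range of $B_c$ and $P_u^TC_c$ has the kernel of $C_c$. Therefore $f(G,K)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$ with $\mathcal A$ Hurwitz, where

$$\mathcal A=\begin{bmatrix}A&BC_c\\B_cC&A_c\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B_1\\B_cD_2\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C_1&D_1C_c\end{bmatrix}.$$

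*Step 2: the identity.* Put $\mathcal X=\operatorname{diag}(X,0)$, $\mathcal Y=\operatorname{diag}(Y,0)$ and

$$\mathcal B_0=\begin{bmatrix}-L_2\\B_c\end{bmatrix}D_2,\qquad \mathcal C_0=D_1\begin{bmatrix}-F_2&C_c\end{bmatrix}.$$

Block multiplication, using (4), (5) and A4, gives

$$\mathcal A^T\mathcal X+\mathcal X\mathcal A+\mathcal C^T\mathcal C=\begin{bmatrix}F_2^TR_1F_2&-F_2^TR_1C_c\\-C_c^TR_1F_2&C_c^TR_1C_c\end{bmatrix}=\mathcal C_0^T\mathcal C_0, \tag{11}$$

$$\mathcal A\mathcal Y+\mathcal Y\mathcal A^T+\mathcal B\mathcal B^T=\begin{bmatrix}L_2R_2L_2^T&-L_2R_2B_c^T\\-B_cR_2L_2^T&B_cR_2B_c^T\end{bmatrix}=\mathcal B_0\mathcal B_0^T. \tag{12}$$

With $\Phi=e^{\mathcal At}$, define

$$V(t)=\operatorname{tr}(\mathcal B^T\Phi^T\mathcal X\Phi\mathcal B)+\operatorname{tr}(\mathcal C_0\Phi\mathcal Y\Phi^T\mathcal C_0^T).$$

Then $V(0)=J_*^2$, and $V(t)\to0$ as $t\to\infty$. Differentiate the first term using $\dot\Phi=\mathcal A\Phi$ and (11), and the second using $\dot\Phi=\Phi\mathcal A$ and (12):

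$$\dot V=\big(\|\mathcal C_0\Phi\mathcal B\|^2-\|\mathcal C\Phi\mathcal B\|^2\big)+\big(\|\mathcal C_0\Phi\mathcal B_0\|^2-\|\mathcal C_0\Phi\mathcal B\|^2\big).$$

The first and last terms cancel, and integration yields

$$\boxed{\ \|f(G,K)\|_{\mathcal H_2}^2=J_*^2+\int_0^\infty\|\mathcal C_0e^{\mathcal At}\mathcal B_0\|^2dt.\ } \tag{13}$$

So no feasible controller costs less than $J_*$. This step is valid for any triple $(A_c,B_c,C_c)$ that makes $\mathcal A$ Hurwitz, minimal or not.

*Step 3: equality.* Take $(A_c,B_c,C_c)$ from (9), and let $T=T^{-1}=\begin{bmatrix}I&0\\I&-I\end{bmatrix}$. Then

$$T\mathcal AT=\begin{bmatrix}A+BF_2&-BF_2\\0&A+L_2C\end{bmatrix},\quad T\mathcal B_0=\begin{bmatrix}-L_2D_2\\0\end{bmatrix},\quad \mathcal C_0T=\begin{bmatrix}0&-D_1F_2\end{bmatrix}.$$

Both diagonal blocks are Hurwitz, so $K_{opt}$ is feasible. The zero blocks show that $\mathcal C_0e^{\mathcal At}\mathcal B_0=0$ for all $t$. By (13), $K_{opt}$ has cost $J_*$. ∎

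## IV. Scope of the Theorem

### A. Reading of the Riccati Equations

Two points in the wording of [1] need correction. First, its notation paragraph prints the quadratic term of the ARE with a plus sign. Its equations (19) and (26) use the minus sign, as do (4) and (5) above.

Second, [1] calls $X\succeq0$ and $Y\succeq0$ unique solutions without saying "stabilizing". Under A3 that word is needed. For

$$A=B_2=C_2=D_{12}=D_{21}=P_u=P_y=1,\qquad B_1=C_1=0,$$

all hypotheses hold, and (4) is $2X=X^2$. Both roots are nonnegative, but only $X=2$ is stabilizing.

If $(C_1,A)$ is detectable, uniqueness does hold among all positive semidefinite solutions. Indeed, apply (8) to such a solution $X$ with $F=\Gamma(X)$. An eigenvalue of $A_F$ with $\operatorname{Re}\lambda\ge0$ would be an unobservable mode of $(C_1,A)$, so $X$ is stabilizing. The same applies to $Y$ if $(A,B_1)$ is stabilizable.

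### B. Removal of A4

A footnote in [1] states that A4 can be dropped at the cost of extra terms in the formulas. In that case A3 must take its usual general form.

- **A3′.** For every real $\omega$, $\begin{bmatrix}A-j\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-j\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank.

**Theorem 4.1.** *Theorem 3.2 holds with A3′ in place of A3 and A4, if the gains in (4) and (5) are redefined as*

$$F_2=-R_1^{-1}(B^TX+D_1^TC_1),\qquad L_2=-(YC^T+B_1D_2^T)R_2^{-1}.$$

The proof is in the Appendix. Assumption A3 alone would not suffice here. For $A=B=C_1=D_1=1$, the only solution of the modified equation (4) is $X=0$, and it gives $A+BF_2=0$.

## V. Numerical Example

Consider two coupled integrators that form one cluster:

$$A=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad B_2=C_2=I,\qquad P_u=P_y=\tfrac1{\sqrt2}\begin{bmatrix}1&1\end{bmatrix}.$$

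Let $B_1=C_1^T=[\,I\ \ 0\,]$ and $D_{21}=D_{12}^T=[\,0\ \ I\,]$. In orthonormal sum and difference coordinates, $A=\operatorname{diag}(0,-2)$ and $X=Y=\operatorname{diag}(1,\tfrac14)$. Theorem 3.2 gives $\tilde K_{opt}=-1/(s+2)$ and $J_*^2=\tfrac94$.

For comparison, take $\tilde K=-k/(s+a)$ with $a,k>0$. Direct evaluation of the closed-loop norm gives

$$\|f(G,K)\|_{\mathcal H_2}^2=\frac14+\frac{a^2+k(k+1)^2}{2ak}=\frac94+\frac{(a-2k)^2+k(k-1)^2}{2ak}.$$

The last fraction is the squared $\mathcal H_2$ norm of $\big((1-k)s+a-2k\big)/(s^2+as+k)$, which is the integral in (13). It vanishes exactly at $(a,k)=(2,1)$.

## VI. Conclusion

We proved the optimal hierarchical $\mathcal H_2$ theorem of [1] under its original hypotheses, with the Riccati solutions understood to be the stabilizing ones. A trace minimization produces these solutions, and identity (13) compares the resulting controller with every competitor. The identity also gives the exact loss of any other stabilizing, strictly proper hierarchical controller. In particular, it applies to the approximate designs of [1] whenever they are stabilizing.

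## Appendix

### Proof of Theorem 4.1

In Lemma 3.1 take $\Gamma(Z)=-R_1^{-1}(B^TZ+D_1^TC_1)$. Then (6) and (7) hold as written, and (4) still reads $\Psi(X,\Gamma(X))=0$. In (8), the two squared norms are replaced by $\|(C_1+D_1F)v\|^2$. For $\lambda=j\omega$, the nonzero vector $(v,P_u^TFv)$ would then lie in the kernel of the first matrix in A3′, which is impossible. The second matrix plays the same role for the transposed data. The rest of the lemma does not use A4.

In Theorem 3.2, A4 is otherwise used only for the off-diagonal blocks of (11) and (12). Without it, the upper right blocks are $(XB+C_1^TD_1)C_c$ and $(YC^T+B_1D_2^T)B_c^T$. With the new gains these again equal $-F_2^TR_1C_c$ and $-L_2R_2B_c^T$. Hence (11), (12) and the remainder of the proof are unchanged. ∎
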